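\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dG}{d\Gamma}
\newcommand{\Cc}{C_c^\infty}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\title{Approximate controllability of the second quantized Schr\"odinger--Poisson equation by a localized source}
\author{Claude}
\date{Autonomous unpublished manuscript}

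\begin{document}
\maketitle

\begin{abstract}
We study the many--body system whose mean field equation is the Hartree equation with an internal additive control. It is a Bose field in dimension $d\le 3$, with pair interaction $w$ and an external potential of at most linear growth, driven by a classical source supported in an open set $\omega$. For the Poisson interaction of either sign, we prove that every unitary operator of Fock space is a strong limit of controlled propagators, in any prescribed time $T>0$, when $\omega$ is the exterior of a ball in $\R^d$ or any nonempty open subset of $\T^d$. For exterior controls and $w\in L^1\cap L^2$, this property holds if and only if $w\neq0$. On $\T^2$ and $\T^3$, with the Poisson interaction, one real function of time multiplying a generic profile in $L^2(\omega)$ is enough. We also treat compactly supported controls in $\R^d$, in large time, for confining potentials and a class of monotone radial interactions. Exact controllability never holds.

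\bigskip
\noindent Keywords: Schr\"odinger--Poisson; Hartree potential; Fock space; internal controllability; small time.

\medskip
\noindent AMS Subject Classification: 93B05, 81Q93, 81V70, 35Q55.
\end{abstract}

\section{Introduction}

Our subject is the internal control of the quantum system that lies behind the Hartree equation
\begin{equation}\label{hartree}
iu_t=-\Delta u+\alpha(x)u+m(u)u+h(x,t),\qquad m(u)=w*|u|^2 .
\end{equation}
Here $x\in M$, where $M=\R^d$ or $M=\T^d=(\R/2\pi\Z)^d$ with $1\le d\le3$, and the control $h$ vanishes outside a nonempty open set $\omega$. Throughout the paper $\alpha$ and $w$ are real and measurable, $w$ is even, and
\begin{equation}\label{standing}
|\alpha(x)|\le C(1+|x|),\qquad |w(x)|\le w_1(x)+C(1+|x|),\quad w_1\in L^2 .
\end{equation}
On the torus this means $\alpha\in L^\infty$ and $w\in L^2$. Constant electric fields are allowed. The main example is the \emph{Poisson interaction} $w=\kappa G$ with $\kappa\in\R\setminus\{0\}$. The function $G$ is $-|x|/2$, $-(2\pi)^{-1}\log|x|$ or $(4\pi|x|)^{-1}$ on $\R^d$, and it is the mean zero solution of $-\Delta G=\delta-(2\pi)^{-d}$ on $\T^d$.

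Equation \eqref{hartree} is a mean field description of interacting bosons, see \cite{H,RSc}. The state of the bosons themselves is a vector of the Fock space $\cF=\bigoplus_{n\ge0}L^2_{\rm sym}(M^n)$, and it obeys
\begin{equation}\label{field}
i\Psi_t=H\Psi+\Phi(h(t))\Psi,\qquad \Phi(h)=a^*(h)+a(h),
\end{equation}
where $a^*$ and $a$ are the creation and annihilation operators and, on $n$ particles,
\[
H=\sum_{j}\big(-\Delta_{x_j}+\alpha(x_j)\big)+\sum_{i<j}w(x_i-x_j).
\]
The additive control of \eqref{hartree} is thus a coherent source, which injects and removes particles in $\omega$. The mean field equation describes coherent states only. We ask whether the same source can produce every state, including states with a fixed number of particles and arbitrary correlations, located away from $\omega$.

Let $U_h(T)$ be the propagator of \eqref{field} from time $0$ to time $T$. We call \eqref{field} \emph{universal in time $T$} if, for every unitary $V$ on $\cF$, all $\Psi_1,\dots,\Psi_p\in\cF$ and every $\varepsilon>0$, there is $h\in\Cc(\omega\times(0,T))$ such that
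\[
\|U_h(T)\Psi_j-V\Psi_j\|<\varepsilon,\qquad j=1,\dots,p .
\]
For $p=1$ this is global approximate controllability on the unit sphere of $\cF$.

For the mean field equation on the line, De Leo, S\'anchez Fern\'andez de la Vega and Rial \cite{DSR} proved exact controllability of small states by controls acting outside an interval. They also gave obstructions for compactly supported controls, following \cite{ILT}. Niu and Xiang \cite{NX} recently obtained global exact controllability in small time for the cubic equation on the circle. Small time approximate controllability of one particle by multiplicative controls was proved in \cite{BP}, building on \cite{DN}. For many--body systems, local control of spin networks is studied in \cite{BBBG}, and large time control of infinite dimensional systems by recurrence in \cite{BB}. Universality of bosonic gates goes back to \cite{LB}, see also \cite{ABC} and \cite[Appendix F]{GHA}; in those works there are finitely many modes and each can be addressed directly. We do not know of an earlier controllability theorem on the whole Fock space for an interacting field in the continuum with a localized source.

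Our main result, Theorem \ref{main}, states that \eqref{field} is universal in \emph{every} time $T>0$ in two geometries. The first is that of \cite{DSR}: $M=\R^d$ and $\omega$ contains the exterior of a ball. There $w$ may be a Poisson interaction or any nonzero function in $L^1\cap L^2$. In the second, $\omega$ is an arbitrarily small open subset of $\T^d$. There $w$ may be a Poisson interaction or, if $d\ge2$, any function whose Fourier support is not covered by finitely many hyperplanes. No assumption is made on the sign or size of $w$, or on the spectrum of $H$. In \cite{DSR} the nonlocal term is a perturbation which has to be small. Here it is the cause of controllability, since the conclusion fails for $w=0$.

We then reduce the controls further. In $\R^d$, if $\alpha$ is confining and $w$ is radial and strictly monotone, with negative part in $L^2+L^\infty$, any nonempty open set suffices when the time is left free (Theorem \ref{trap}). On $\T^2$ and $\T^3$, for a Poisson interaction and a generic $\psi\in L^2(\omega)$, controls $\eta(t)\psi(x)$ with $\eta$ real suffice in every time (Theorem \ref{single}). All these results are approximate, and necessarily so (Theorem \ref{nogo}). They do not contain the exact controllability results for \eqref{hartree}, and we give no bound on the size of the controls.

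The main difficulty is a sign. Charges placed in $\omega$ act at a distance through potentials $w*\rho$ with $\rho\ge0$, and in small time one cannot wait for the dynamics to undo them. If $w$ has short range they do not even reach most of $M\setminus\omega$. We therefore send fast beams from $\omega$ back to $\omega$ across the uncontrolled region. They provide, among other densities, a neutralizing background. This is a form of Coron's return method \cite{C}; its closest classical relatives are Glass's work on the Vlasov--Poisson system \cite{Gl} and the returning wave packets of \cite{NX}. A quantum beam, however, creates pairs and becomes entangled with the state, and these errors have the same size as the useful term. They do tend weakly to zero, and we show that this is enough when the pulses are short and repeated, as in the Zeno effect \cite{MS}. The resulting potentials are used to move the source to every part of $M$.

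Section 2 constructs the dynamics and a calculus of reachable operators in the weak topology. Section 3 proves the main theorem. Section 4 deals with compactly supported and scalar controls, and Section 5 contains the negative results.

\section{Preliminaries}

We use the following notation. Inner products are antilinear in the first variable.
\begin{itemize}
\item $\Omega$ is the vacuum and $N$ the number operator. On $n$ particles, $\Gamma(V)=V^{\otimes n}$ and $\dG(A)=\sum_jA_{x_j}$. We put $L=-\Delta+\alpha$.
\item $W(g)=e^{-i\Phi(ig)}$ is the Weyl operator. It is strongly continuous in $g\in L^2$, and $W(g)W(g')$ equals $W(g+g')$ up to a phase. Also $W(g)^*a_xW(g)=a_x+g(x)$ and $\Gamma(V)W(g)\Gamma(V)^*=W(Vg)$ for unitary $V$.
\item For a finite dimensional space $F\subset\Cc(M)$, $\cD_F$ is the set of vectors in the Fock space over $F$ that lie in the domain of every power of $N$. In the Schr\"odinger representation this is the Schwartz space of $\R^{\dim F}$. We set $\cD=\bigcup_F\cD_F$, a dense subspace of $\cF$.
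\end{itemize}
The operator $\dG(A)$ is essentially self--adjoint on $\cD$ whenever $A$ is so on $\Cc$. The same holds for the generator of a unitary group that preserves $\cD$ and is differentiable on it; see \cite[Sections VIII.4 and VIII.10]{RS}.

\subsection{Existence of dynamics}

By \eqref{standing}, on each $n$--particle sector $H$ is essentially self--adjoint on test functions. This follows from the Kato--Rellich theorem on $\T^d$ and from the Faris--Lavine theorem on $\R^d$ \cite[Theorem X.38]{RS}. Since $w\in L^2_{\rm loc}$, we have $\|H\Psi\|\le C_F\|(N+1)^2\Psi\|$ on $\cD_F$, so $\cD\subset D(H)$.

\begin{lemma}\label{dyn}
For $h\in L^1(0,T,L^2(M))$, equation \eqref{field} has a unitary propagator $U_h(t,s)$, which depends strongly continuously on $h$ and has the following properties.
\begin{itemize}
\item[(a)] It preserves $\bigcap_{c>0}D(e^{cN})$.
\item[(b)] If $h$ is continuous and $\Psi\in\cD$, then $\partial_sU_h(t,s)\Psi=iU_h(t,s)(H+\Phi(h(s)))\Psi$.
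\item[(c)] For $g\in L^2$, $U_{g/\tau}(\tau)\to e^{-i\Phi(g)}$ strongly as $\tau\downarrow0$.
\item[(d)] If $h$ takes values in a closed real subspace $Y$, then $U_h(T)$ is a strong limit of products of operators $e^{-i\Phi(g_j)}$ and $e^{-it_jH}$, with $g_j\in Y$, $t_j\ge0$ and $\sum t_j=T$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\Phi_t=e^{itH}\Phi(h(t))e^{-itH}$ and
\[
e^{itH}U_h(t,s)e^{-isH}=\sum_{n\ge0}(-i)^n\int_{s<t_1<\dots<t_n<t}\Phi_{t_n}\cdots\Phi_{t_1}\,dt_1\cdots dt_n .
\]
Recall that $H$ commutes with $N$ and that $\|\Phi(g)\Psi\|\le2\|g\|\,\|(N+1)^{1/2}\Psi\|$. Applied to a unit vector with at most $l$ particles, the $n$--th term has at most $l+n$ particles and norm at most $2^{(l+n)/2}(2\|h\|_{L^1L^2})^n/\sqrt{n!}$. So the series converges on the space in (a), preserves it, and solves the equation in the interaction picture. It conserves the norm because $\Phi_t$ is symmetric, and the backward series is its inverse.

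Continuity in $h$ and (c) follow term by term. So does (b) for vectors of $\cD$ with finitely many particles, and its integrated form extends to $\cD$. By continuity in $h$, it suffices to prove (d) for a constant control $g$. The product $(e^{-iTH/n}e^{-iT\Phi(g)/n})^n$ is given by the same series with $\Phi_t$ frozen on intervals of length $T/n$, and we again pass to the limit term by term.
\end{proof}

For $g\in\Cc$ the operator $W(g)$ preserves $\cD$. Substituting $a_x+g(x)$ for $a_x$ gives the usual expansion on $\cD$, see \cite{H,RSc}:
\begin{equation}\label{expand}
W(g)^*HW(g)=H+\Phi\big(Lg+m(g)g\big)+B_g+C_g+\text{real constant},
\end{equation}
where
\begin{align*}
B_g&=\dG\big(m(g)+K_g\big)+P\big(g(x)w(x-y)g(y)\big),\\
C_g&=\iint w(x-y)\,a_x^*\big(g(y)a_y^*+\overline{g(y)}a_y\big)a_x\,dx\,dy .
\end{align*}
Here $K_g$ is the Hilbert--Schmidt operator with kernel $g(x)w(x-y)\overline{g(y)}$, and $P(\sigma)=\frac12\iint(\sigma\, a_x^*a_y^*+\bar\sigma\, a_xa_y)\,dx\,dy$.

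\subsection{Reachable operators}

Let the controls take values in a closed real subspace $Y\subset L^2(M)$, and let $\cR_T$ be the set of all $U_h(t)$ with $0\le t\le T$. Except in Subsection 4.2, we take $Y=L^2(\omega)$ and $Z=\{e^{i\beta+i\theta N}:\beta,\theta\in\R\}$. In that subsection $Z$ will consist of the scalars $e^{i\beta}$ only. In both cases $Z$ is a compact abelian group that normalizes $\cR_T$. For $T\ge0$ define
\[
\cK_T=\bigcap_{T'>T}\overline{Z\cR_{T'}},
\]
with closure in the \emph{weak} operator topology. These are weakly compact sets of contractions, increasing in $T$. Since multiplication is separately weakly continuous,
\begin{equation}\label{semi}
Z\cR_T\subset\cK_T,\qquad \cK_T\cK_S\subset\cK_{T+S},\qquad \cK_T=\bigcap_{T'>T}\cK_{T'} .
\end{equation}
Recall that contractions which converge weakly to a unitary converge strongly.

\begin{lemma}\label{reduce}
If $\cK_0$ contains every unitary of $\cF$, then for each $T>0$ the propagators $U_h(T)$ are strongly dense in the unitary group.
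\end{lemma}

\begin{proof}
Let $\cS$ be the set of unitaries that lie in the strong closure of $\cR_T$ for every $T>0$. It is a closed semigroup normalized by $Z$. By compactness of $Z$, the whole unitary group equals $Z\cS$. The set $\cS\cap Z$ is a closed subsemigroup of a compact group, hence a group. Given $V\in\cS$, write $V^{-1}=zV'$ with $z\in Z$ and $V'\in\cS$. Then $z^{-1}=V'V\in\cS\cap Z$, so $V^{-1}\in\cS$.

Thus $\cS$ is a closed normal subgroup with abelian quotient. It contains the special unitary group of every finite dimensional subspace, and so it contains every unitary. Given $V$, choose $t_n\to0$ and $h_n$ with $U_{h_n}(t_n)\to Ve^{iTH}$. Then $U_{h_n}(t_n)e^{-i(T-t_n)H}\to V$.
\end{proof}

By continuity in $h$, the controls may be taken smooth and compactly supported when $Y=L^2(\omega)$. Next we put
\[
E=\{g\in L^2(M): W(tg)\in\cK_0\text{ for all }t\in\R\}.
\]
This is a closed real subspace, and it contains $iY$ by Lemma \ref{dyn}(c).

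\begin{remark}\label{enlarge}
If $L^2(\omega')\subset E$, then by Lemma \ref{dyn}(d) every propagator $U_h(T)$ with control in $\omega'$ lies in $\cK_T$. When $Y=L^2(\omega)$ we may therefore replace $\omega$ by $\omega\cup\omega'$ without changing the sets $\cK_T$.
\end{remark}

\subsection{Reachable generators}

For $c\ge0$, let $\cT_c$ be the set of linear maps $A:\cD\to\cF$ for which there are $X(s)\in\cK_{cs}$, $s>0$, such that
\begin{equation}\label{tangent}
s^{-1}(X(s)-1)\Psi\rightharpoonup-iA\Psi\quad\text{weakly as }s\downarrow0,\text{ for all }\Psi\in\cD .
\end{equation}
The number $c$ measures the time spent, and $H\in\cT_1$. By uniform boundedness, \eqref{tangent} gives $\|(X(s)-1)\Psi\|=O(s)$. Hence $X(s)\to1$ and $X(s)^*\to1$ strongly. Writing $XX'-1=X(X'-1)+(X-1)$, we obtain
\[
\cT_c+\cT_{c'}\subset\cT_{c+c'},\qquad \lambda\cT_c=\cT_{\lambda c}\quad(\lambda>0).
\]
Moreover $V^*\cT_cV\subset\cT_c$ if $V$ is unitary, $V,V^*\in\cK_0$ and $V\cD=\cD$.

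Let $\cC=\bigcap_{c>0}\overline{\cT_c}$, where the closure refers to pointwise norm convergence on $\cD$. This is a closed convex cone. It is invariant under the same conjugations and contains the real constants. The next lemma is a weak tangency argument of the kind used in viability theory \cite{CNV}.

\begin{lemma}\label{integrate}
Let $A$ be essentially self--adjoint on $\cD$. Then $A\in\cC$ if and only if $e^{-itA}\in\cK_0$ for all $t\ge0$.
\end{lemma}

\begin{proof}
If $e^{-itA}\in\cK_0$ for $t\ge0$, then $A\in\cT_0\subset\cC$. Conversely, let $A\in\cC$. By homogeneity it suffices to consider $t=1$. Let all operators act diagonally on $\cF^p$, fix a unit vector $\Psi\in\cD^p$, and put $\Theta=e^{-iA}\Psi$.

The path $e^{itA}\Theta$, $0\le t\le1$, is $C^1$ and is continuous in the graph norm. Since $\cD$ is a core, for any $\varepsilon>0$ there is a polygonal path $\Psi_t$ with vertices in $\cD^p$ such that
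\[
\|\Psi_t-e^{itA}\Theta\|\le\varepsilon,\qquad\|\partial_t\Psi_t-iA\Psi_t\|\le\varepsilon .
\]
Choose $A'\in\cT_\varepsilon$ with $\|(A-A')\Psi_t\|\le\varepsilon$ for all $t$, and let $X(s)$ be its family in \eqref{tangent}. Set
\[
\nu(t)=\max_{Q\in\cK_{\varepsilon t}}\re\langle\Theta,Q\Psi_t\rangle .
\]
The maximum exists by weak compactness, and $\nu(0)\ge1-\varepsilon$. If $Q$ is a maximizer at a time $t$ which is not a vertex, then $QX(s)\in\cK_{\varepsilon(t+s)}$. Therefore
\begin{align*}
\nu(t+s)&\ge\re\langle Q^*\Theta,X(s)\Psi_{t+s}\rangle\\
&=\nu(t)+s\re\langle Q^*\Theta,\partial_t\Psi_t-iA'\Psi_t\rangle+o(s)\ge\nu(t)-2\varepsilon s+o(s).
\end{align*}
If $C$ is a Lipschitz constant of $\Psi_t$, the function $\nu(t)+Ct$ is nondecreasing. Its increment is at least the integral of its derivative, so $\nu(1)\ge1-3\varepsilon$. Thus some $Q\in\cK_\varepsilon$ satisfies $\re\langle\Theta,Q\Psi\rangle\ge1-4\varepsilon$, and then $\|Q\Psi-e^{-iA}\Psi\|^2\le8\varepsilon$. As $p$, $\Psi$ and $\varepsilon$ are arbitrary, $e^{-iA}\in\cK_T$ for all $T>0$.
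\end{proof}

\section{Controllability}

We write $\widehat w(\xi)=\int_Mw(x)e^{-i\xi\cdot x}dx$ for $w\in L^1$. Hyperplanes are understood to pass through the origin.

\begin{theorem}[Universality in small time]\label{main}
Assume \eqref{standing} and one of the following.
\begin{itemize}
\item[(a)] $M=\R^d$ and $\omega$ contains the complement of a ball. Either $w$ is a Poisson interaction, or $w\in L^1\cap L^2$ and $w\ne0$.
\item[(b)] $M=\T^d$ and $\omega$ is a nonempty open set. Either $w$ is a Poisson interaction, or $d\ge2$ and $\{\xi\in\Z^d:\widehat w(\xi)\ne0\}$ is not contained in finitely many hyperplanes.
\end{itemize}
Then \eqref{field} is universal in every time $T>0$.
\end{theorem}

\begin{remark}
The Fourier condition in (b) holds for every nonzero $w$ with compact support in $(-\pi,\pi)^d$. Otherwise a product of directional derivatives would annihilate a nonzero compactly supported function on $\R^d$.
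\end{remark}

The proof is given at the end of the section. We first produce potentials, then one--particle unitaries, then sources outside $\omega$, and finally all unitaries of $\cF$.

\subsection{Potentials created by beams}

Let $\cP$ be the set of real measurable functions $\phi$ on $M$ such that $\Gamma(e^{-it\phi})\in\cK_0$ for all $t\ge0$. It is a convex cone, it contains the constants, and it is closed under almost everywhere convergence. We denote by $\cV$ the vector space $\cP\cap(-\cP)$.

\begin{lemma}\label{beam}
Let $f\in\Cc(M)$ and $v\in\R^d\setminus\{0\}$, and suppose that $v\cdot\nabla f$ is supported in $\omega$. If $M=\T^d$, suppose also that $v\in\Z^d$ and that every line of direction $v$ meets $\omega$. Then $m(f)\in\cP$.
\end{lemma}

\begin{proof}
There is a smooth real function $\tau$ such that $1-2v\cdot\nabla\tau$ is supported in $\omega$. On $\R^d$ take $\tau=v\cdot x/(2|v|^2)$. On $\T^d$, compactness gives a nonnegative $\beta\in\Cc(\omega)$ with positive average on each closed line of direction $v$. Dividing $\beta$ by this average, we may assume that all the averages are $1$. Then
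\[
\tau(x)=\frac1{4\pi}\int_0^{2\pi}r\,(1-\beta)(x+rv)\,dr
\]
satisfies $2v\cdot\nabla\tau=1-\beta$.

Fix a real $\chi\in\Cc(0,1)$ with $\int\chi^2=1$. For $s>0$ and integers $k\ge1/s$, put
\[
b_k=f(x)\,\chi\Big(\frac{t-\tau(x)/k}{s}\Big),\qquad e_k=e^{ikv\cdot x-ik^2|v|^2t},\qquad u_k=b_ke_k .
\]
For large $k$ we have $u_k(0)=u_k(s)=0$. The functions $b_k(t)$ are supported in $\supp f$ and are bounded in $C^2(M)$ uniformly in $s,k,t$. For fixed $s,t$ they converge in $C^2$ to $\chi(t/s)f$. Define
\[
h_k=i(\partial_tb_k+2kv\cdot\nabla b_k)e_k,\qquad r_k=(Lb_k+m(b_k)b_k)e_k .
\]
A direct computation gives $i\partial_tu_k=Lu_k+m(u_k)u_k+h_k-r_k$. The control $h_k$ is supported in $\omega$, because
\[
\partial_tb_k+2kv\cdot\nabla b_k=2k(v\cdot\nabla f)\chi+s^{-1}(1-2v\cdot\nabla\tau)f\chi' .
\]

For $\Psi\in\cD$, the Weyl relations give $\partial_tW(u_k)\Psi=-iW(u_k)(\Phi(i\partial_tu_k)+\gamma_k(t))\Psi$ with $\gamma_k$ real. We combine this with Lemma \ref{dyn}(b) and \eqref{expand}. For a suitable real phase with $\theta_k(s)=0$, the unitaries $X_k(t)=e^{i\theta_k(t)}U_{h_k}(s,t)W(u_k(t))$ satisfy
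\begin{equation}\label{fluct}
X_k(t)\Psi-\Psi=-i\int_t^sX_k(t')H_k(t')\Psi\,dt',\qquad H_k=H+\Phi(r_k)+B_{u_k}+C_{u_k}.
\end{equation}
Notice that $X_k(0)\in\cK_s$.

The bounds on $b_k$ and the fact that $w\in L^2_{\rm loc}$ give $\|H_k(t)\Psi\|\le C_\Psi$, uniformly in $s,k,t$. By \eqref{fluct} and density, for each $\Theta\in\cF$,
\begin{equation}\label{near}
\|(X_k(t)^*-1)\Theta\|=\|(X_k(t)-1)\Theta\|\to0\quad\text{as }s\to0,
\end{equation}
uniformly in $t\in[0,s]$ and in the admissible $k$.

Apart from $H$ and $\dG(m(b_k))$, each term of $H_k$ contains a factor $e^{\pm ikv\cdot x}$, $e^{\pm ikv\cdot y}$ or $e^{\pm ikv\cdot(x\pm y)}$. Its matrix elements between vectors of $\cD$ with finitely many particles tend to zero, by the Riemann--Lebesgue lemma. Hence, for fixed $s$ and $t$,
\begin{equation}\label{weakH}
H_k(t)\Psi\rightharpoonup\big(H+\chi(t/s)^2\dG(m(f))\big)\Psi\quad\text{as }k\to\infty .
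\end{equation}

Let $X(s)\in\cK_s$ be a weak cluster point of $X_k(0)$. From \eqref{fluct}--\eqref{weakH} we get
\[
\langle\Theta,(X(s)-1)\Psi\rangle=-is\big\langle\Theta,(H+\dG(m(f)))\Psi\big\rangle+o(s).
\]
Thus $H+\dG(m(f))\in\cT_1$. Replacing $f$ by $\lambda f$ gives $\lambda^{-2}H+\dG(m(f))\in\cT_{\lambda^{-2}}$. So $\dG(m(f))\in\cC$, and Lemma \ref{integrate} applies.
\end{proof}

\begin{corollary}\label{potentials}
Under the hypotheses of Theorem \ref{main}, the following hold.
\begin{itemize}
\item[(a)] If $w\in L^1$ and $d\ge2$, there is a basis $\xi_1,\dots,\xi_d$ of $\R^d$ such that $\cos(\xi_j\cdot x+\theta)\in\cV$ for all $j$ and $\theta$.
\item[(b)] If $w\in L^1$, then $w*\rho\in\cV$ for every real $\rho\in\Cc(\omega)$.
\item[(c)] If $M=\R^d$ and $w=\kappa G$, then $\cV$ contains the linear functions. If also $d\ge2$, it contains all real continuous functions.
\end{itemize}
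\end{corollary}

\begin{proof}
On $\R^d$ let $\zeta_R=\zeta(\cdot/R)$, where $\zeta\in\Cc$ equals $1$ near the origin. On $\T^d$ let $\zeta_R=1$.

(a) Take $f=\zeta_R\,(1+e^{i(\xi\cdot x+\theta)})$. As $R\to\infty$,
\[
m(f)\to2\widehat w(0)+2\widehat w(\xi)\cos(\xi\cdot x+\theta).
\]
So $\cos(\xi\cdot x+\theta)\in\cV$ for all $\theta$, provided $\widehat w(\xi)\ne0$ and some $v\perp\xi$ is allowed in Lemma \ref{beam}. On $\R^d$ this holds for a nonempty open set of $\xi$.

On $\T^d$, let $\omega$ contain a ball of radius $r$, and let $\xi$ be a nonzero multiple of a primitive vector $\xi'$ with $r|\xi'|>\pi$. Then $\xi'\cdot x$ takes all values modulo $2\pi$ on $\omega$. So $\omega$ meets each coset of the connected subtorus $\{\xi'\cdot x=0\}$. Choose a direction in $\xi^\perp$ whose line is dense in this subtorus. All lines with that direction meet $\omega$. By compactness the same holds for nearby directions, and so for some integer vector $v\perp\xi$. The frequencies we have excluded lie on finitely many lines. The remaining ones with $\widehat w(\xi)\ne0$ therefore span $\R^d$.

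(b) Apply Lemma \ref{beam} to $f=\zeta_R\,(C\pm\rho)^{1/2}$ with $C>\|\rho\|_\infty$, and let $R\to\infty$. On the torus we use a direction found in (a), or $v=1$ if $d=1$.

(c) Let $Q$ be a real homogeneous harmonic polynomial of positive degree. Take $f=\eta(|x|)(1\pm\varepsilon Q(x/|x|))^{1/2}$, with $0\ne\eta\in\Cc(R,R+1)$, $R$ large and $\varepsilon$ small. The expansion of $G$ in spherical harmonics gives $m(f)=c\pm c'Q$ on $|x|<R$, with $c'\ne0$. For $d=1$ and $Q=x$ this is immediate. Normalizing and letting $R\to\infty$, we get $Q\in\cV$.

For $d\ge2$ we use Walsh's theorem \cite[Chapter 1]{Ga}: a function harmonic near a compact set with connected complement is a uniform limit of harmonic polynomials on that set. Apply it to locally constant functions on finite unions of small disjoint closed cubes which fill $\{|x|<n\}$ up to measure $2^{-n}$. It follows that every real continuous function is an almost everywhere limit of harmonic polynomials.
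\end{proof}

\subsection{One--particle operations}

Let $g\in\Cc(\omega)$. Averaging \eqref{expand} over $\pm\lambda g$ cancels the odd terms and gives $\lambda^{-2}H+B_g\in\cT_{\lambda^{-2}}$. Averaging also over $g$ and $ig$ cancels the pair term. Therefore
\begin{equation}\label{quadratic}
B_g\in\cC,\qquad\dG(m(g)+K_g)\in\cC .
\end{equation}

\begin{lemma}\label{onebody}
Let $O\subset\omega$ be either $M$ or a half line of $M=\R$. Suppose that $w\ne0$ and that $m(g)\in\cV$ for all $g\in\Cc(O)$. Then $\Gamma(V)\in\cK_0$ for every unitary $V$ of $L^2(O)$, extended by the identity.
\end{lemma}

\begin{proof}
Let $\mathfrak g$ be the complex span of the self--adjoint Hilbert--Schmidt operators $A$ on $L^2(O)$ such that $\Gamma(e^{itA})\in\cK_0$ for all real $t$. By the Lie product formulas for bounded operators, $\mathfrak g$ is a Lie algebra, closed in the Hilbert--Schmidt norm, and its self--adjoint elements are exactly those $A$.

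By \eqref{quadratic} and Lemma \ref{integrate}, $\Gamma(e^{-itK_g})\in\cK_0$ for $t\ge0$. Since $K_g$ has a basis of eigenvectors, $e^{-it_nK_g}\to1$ strongly along some sequence $t_n\to\infty$. So negative times are also allowed, and $K_g\in\mathfrak g$.

By polarization, $\mathfrak g$ contains the kernels $g(x)w(x-y)g'(y)$ with $g,g'\in\Cc(O)$. A kernel orthogonal to all of these vanishes almost everywhere on $\{w(x-y)\ne0\}$. Thus $\mathfrak g$ contains every kernel in $L^2(O\times O)$ that vanishes where $w(x-y)=0$.

Choose a bounded symmetric set $S\subset\{w\ne0\}$ of positive measure, and let $Q$ be the operator on $L^2(O)$ with kernel $1_S(x-y)$. If $g,g'\in\Cc(O)$ have disjoint supports, then
\[
gQ^2g'=[gQ,Qg']\in\mathfrak g .
\]
The kernel of $Q^2$ is continuous and is at least $|S|/2$ on the diagonal. Since the diagonal is a null set, the same orthogonality argument shows that $\mathfrak g$ contains all Hilbert--Schmidt operators of $L^2(B)$, for a small ball $B$ about any point of $O$.

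For a unit vector $g$ we have
\[
\big[\,|u\rangle\langle g|,\,|g\rangle\langle u'|\,\big]=|u\rangle\langle u'|-\langle u',u\rangle\,|g\rangle\langle g| .
\]
Using this along chains of overlapping balls, we find that $\mathfrak g$ contains all Hilbert--Schmidt operators of $L^2(O)$. The corresponding unitaries $e^{iA}$ are strongly dense.
\end{proof}

The Poisson kernel on the line needs a different argument, which uses its growth.

\begin{lemma}\label{line}
If $M=\omega=\R$ and $w=c|x|$ with $c\ne0$, then $\Gamma(V)\in\cK_0$ for every unitary $V$ of $L^2(\R)$.
\end{lemma}

\begin{proof}
Let $f\in\Cc$ with $\|f\|=1$. Put $J_R(u,u')=u+u'(\cdot-R)$, $g_R=J_R(f,f)$ and $A_R=(|c|R)^{-1}(m(g_R)+K_{g_R})$. For test functions $u,u'$ we have, in $L^2$ as $R\to\infty$,
\[
A_RJ_R(u,u')=\pm J_R(1+\sigma)(u,u')+O(1/R),
\]
where $\pm$ is the sign of $c$ and $\sigma(u,u')=(\langle f,u'\rangle f,\langle f,u\rangle f)$. The operator $\sigma$ has eigenvalues $0,\pm1$, so $e^{\mp i\pi(1+\sigma)}=-(1-2\sigma^2)$. Duhamel's formula now gives
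\[
e^{-i\pi A_R}u\to-\big(u-2\langle f,u\rangle f\big).
\]
By \eqref{quadratic} and Lemma \ref{integrate}, $\Gamma(e^{-i\pi A_R})\in\cK_0$, and also $\Gamma(-1)\in Z$. Hence $\Gamma(V)\in\cK_0$ for every reflection $V$. Products of reflections give the special unitary group of every plane, and then of every finite dimensional subspace. These groups have strongly dense union.
\end{proof}

\subsection{Spreading the source}

The following lemma transfers to Fock space the passage from phases to gradient flows found in \cite{DN,BP}.

\begin{lemma}\label{flow}
If $\phi\in\cV$ is smooth, then $|\nabla\phi|^2\in\cP$. Suppose moreover that $|\nabla\phi|^2\in\cV$ and that $\nabla\phi$ has a complete flow $\gamma_t$. Then $L^2(O)\subset E$ implies $L^2(\gamma_t(O))\subset E$, for every open set $O$ and every real $t$.
\end{lemma}

\begin{proof}
With $D_\phi=-i(2\nabla\phi\cdot\nabla+\Delta\phi)$, we have for real $\lambda$
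\[
\Gamma(e^{-i\lambda\phi})H\Gamma(e^{i\lambda\phi})=H+\lambda\,\dG(D_\phi)+\lambda^2\dG(|\nabla\phi|^2)\in\cT_1 .
\]
Dividing by $\lambda^2$ and letting $\lambda\to\infty$ proves the first claim. Under the additional hypothesis we may subtract the last term and divide by $|\lambda|$. Letting $\lambda\to\pm\infty$ gives $\pm\dG(D_\phi)\in\cC$. So $\Gamma(e^{itD_\phi})\in\cK_0$ for all real $t$, and $E$ is invariant under $e^{itD_\phi}$. This operator is composition with $\gamma_{2t}$, multiplied by the square root of the Jacobian.
\end{proof}

\begin{lemma}\label{spread}
Under the hypotheses of Theorem \ref{main}, $E=L^2(M)$.
\end{lemma}

\begin{proof}
In the first three cases we find flows as in Lemma \ref{flow} such that the images of $\omega$ under their compositions cover $M$.

\emph{Poisson interaction on $\R^d$.} Linear functions belong to $\cV$ and have constant $|\nabla\phi|^2$. Their flows are all the translations.

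\emph{Integrable interaction, $d\ge2$.} This case includes $\T^2$ and $\T^3$. By Corollary \ref{potentials}(a) and Lemma \ref{flow}, $\sin^2(\xi_j\cdot x+\theta)\in\cP$ for all $\theta$. Since $\sin^2+\cos^2=1$, these functions lie in $\cV$. The vector fields $\sin(\xi_j\cdot x+\theta)\xi_j$ span every tangent space. The group generated by their flows has open orbits, so it is transitive.

\emph{Poisson interaction on $\T$.} By Corollary \ref{potentials}(b), $\cV$ contains every smooth real function whose second derivative is supported in $\omega$. Choose $\phi$ with $\phi'=1$ outside a compact subinterval of $\omega$. Then $\phi$ and $(\phi')^2$ belong to $\cV$, and every trajectory of $\phi'$ meets $\omega$.

\emph{Integrable interaction on $\R$.} Suppose that $\omega$ contains $\omega_-=(-\infty,x_-)$ and $\omega_+=(x_+,\infty)$, with $x_-<x_+$. Put
\[
r=\sup\supp w\in(0,\infty],\qquad J=\big(\max(x_-,x_+-r),\,x_+\big).
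\]
It suffices to show that $L^2(J)\subset E$. By Remark \ref{enlarge}, finitely many such steps then close the gap.

By Corollary \ref{potentials}(b) and Lemma \ref{onebody}, $\Gamma(V)\in\cK_0$ for $V$ in the product $\mathcal U$ of the unitary groups of $L^2(\omega_-)$ and $L^2(\omega_+)$. In particular $\cV$ contains all real measurable functions vanishing on $[x_-,x_+]$.

Let $(\rho_j)$ be dense among the real test functions on $\omega_+$. Each $w*\rho_j$ vanishes for $x\le x_+-r$. At each $x\in J$ some $(w*\rho_j)'(x)$ is nonzero; otherwise $w$ would be constant, hence zero, on $(-\infty,x-x_+)$. Choose independent coefficients $c_j$, uniformly distributed in intervals so small that $\sum c_j\,w*\rho_j$ converges locally with all derivatives. By Fubini's theorem, for almost every choice the function
\[
\phi=1_J\sum_jc_j\,w*\rho_j\in\cV
\]
has $\phi'\ne0$ almost everywhere on $J$. Fix such a choice and put $J_\pm=\{x\in J:\pm\phi'(x)>0\}$.

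Take unit vectors $g\in\Cc(J_+)$ and $g'\in\Cc(\omega_+)$. Let $V$ exchange them and fix their orthogonal complement. We claim that $\Gamma(V)\in\cK_0$. This gives $g=Vg'\in E$, and the same argument applies to $J_-$ and $\omega_-$, so the claim finishes the proof.

Let $(u_j)$ be a finite orthonormal family of test functions containing $g$ and $g'$. We require each $u_j$ to be supported in one of the sets $J_\pm$, $\omega_\pm$, $(x_-,x_+)\setminus\bar J$. The spans $F$ of such families exhaust a dense subspace of $L^2$. For real $k\ne0$ put
\[
S_k=e^{i(s/k)\partial_x^2}e^{ik\phi},\qquad\widetilde S_k=e^{-i(s/k)H}\Gamma(e^{ik\phi}),
\]
where $s>0$ is large, depending on $F$.

If $u_j$ is supported outside $J$, then $S_ku_j\to u_j$ as $|k|\to\infty$. If $u_j$ is supported in $J_\pm$, then $S_ku_j(x)$ is an oscillatory integral with phase $k[(x-y)^2/(4s)+\phi(y)]$. For $x\notin\omega_\pm$ and $y\in\supp u_j$, the $y$--derivative of the bracket has modulus at least $c(1+|x|)$, by the choice of $s$. Integration by parts gives $\|S_ku_j\|_{L^2(\R\setminus\omega_\pm)}\to0$.

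So for each $j$, the vectors $S_ku_j$ and $S_{-k}Vu_j$ either concentrate on the same half line, or converge to the same function supported in $(x_-,x_+)$. Both families are orthonormal. By the Gram--Schmidt procedure there are $V_k\in\mathcal U$ with
\begin{equation}\label{catch}
V_kS_ku_j-S_{-k}Vu_j\to0\qquad(k\to+\infty).
\end{equation}

For $|t|\le s/|k|$, the Schwartz functions $u=e^{it\partial_x^2}e^{ik\phi}u_j$ satisfy $\|xu\|_{L^2}=O(1)$ and $\|u\|_{H^1}=O(|k|)$. Hence $\|u\|_\infty=O(|k|^{1/2})$. As $w\in L^2$, the potential part of $H$, applied to a tensor product of such functions, has norm $O(|k|^{1/2})$. Duhamel's formula gives $\widetilde S_k\Psi-\Gamma(S_k)\Psi\to0$ as $|k|\to\infty$, for $\Psi\in\cD_F$ with finitely many particles. With \eqref{catch} we obtain
\[
\widetilde S_{-k}^{\,-1}\,\Gamma(V_k)\,\widetilde S_k\Psi\to\Gamma(V)\Psi\qquad(k\to+\infty).
\]
Since $\widetilde S_{-k}^{\,-1}=\Gamma(e^{ik\phi})e^{-i(s/k)H}$, the operator on the left belongs to $\cK_{2s/k}$. This proves the claim.
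\end{proof}

\subsection{Many--particle operations}

The last step follows the scheme proposed in \cite{LB}, in which quadratic Hamiltonians and one nonlinear Hamiltonian generate the others. We extract these from the interaction.

\begin{lemma}\label{all}
Suppose that $\omega=M$, $w\ne0$, and $\Gamma(V)\in\cK_0$ for every unitary $V$ of $L^2(M)$. Then $\cK_0$ contains every unitary of $\cF$.
\end{lemma}

\begin{proof}
There is a unit vector $g\in\Cc$ with
\[
c=\iint w(x-y)|g(x)|^2|g(y)|^2dx\,dy\ne0 .
\]
Otherwise the quadratic form of $w$ would vanish on all nonnegative continuous functions of compact support, and polarization would give $w=0$. Put $a=a(g)$, $q=\Phi(g)$ and $p=\Phi(ig)$, so that $a=(q+ip)/2$. When $g\in F$, we represent $\cD_F$ as a Schwartz space on which $q$ is a coordinate and $p=-2i\partial_q$.

\emph{Quadratic generators.} By hypothesis $-\dG(m(g)+K_g)\in\cC$. So \eqref{quadratic} gives $P(\sigma)\in\cC$, where $\sigma=g(x)w(x-y)g(y)$. Let $V_z$ fix $g$ and multiply $g^\perp$ by $z$. Conjugation by $\Gamma(V_z)$ replaces $\sigma$ by $(V_z\otimes V_z)\sigma$. Averaging over the cube roots of unity leaves $P(c\,g\otimes g)\in\cC$. Conjugating by $e^{i\theta N}$, we get $za^{*2}+\bar za^2\in\cC$ for all complex $z$. We also have $\pm a^*a,\pm q,\pm p\in\cC$. Thus $\cC$ contains all symmetric polynomials of degree at most two in $q,p$.

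\emph{A quartic generator.} By Lemma \ref{integrate} applied to $\pm(qp+pq)$, the set $\cK_0$ contains the dilations $S_\lambda$, $\lambda>0$, with $S_\lambda^*qS_\lambda=\lambda q$ and $S_\lambda^*pS_\lambda=p/\lambda$. They preserve $\cD$. Let $(g_j)$ be an orthonormal basis of $F$ containing $g$. On $\cD_F$,
\[
H=\sum_ja^*(Lg_j)a(g_j)+\frac12\sum_{i,j}\Big(\iint w(x-y)g_i(x)g_j(y)\,a_x^*a_y^*\Big)a(g_i)a(g_j).
\]
The sums are finite and the kernels are in $L^2$. Split each kernel along $g$ and $g^\perp$. Then $H$ becomes a polynomial in $a,a^*$ whose coefficients act on the other modes, and its only term of degree four is $\frac c2a^{*2}a^2$. Therefore
\[
\lambda^{-4}S_\lambda^*HS_\lambda\Psi\to\frac c{32}\,q^4\Psi\qquad(\lambda\to\infty,\ \Psi\in\cD),
\]
and $cq^4\in\cC$.

\emph{All polynomials in $q$.} Conjugation by Weyl operators gives $c(q+\lambda)^4\in\cC$. Subtract the terms of degree at most two, divide by $|\lambda|$ and let $\lambda\to\pm\infty$. We obtain $\pm q^3\in\cC$. Consider the vector space of real polynomials $Q$ with $\pm Q(q)\in\cC$. For such $Q$, the unitaries $e^{i\lambda Q(q)}$ lie in $\cK_0$ and preserve $\cD$. Hence
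\[
\pm\lambda^{-2}e^{-i\lambda Q(q)}p^2e^{i\lambda Q(q)}=\pm\big(2Q'(q)+p/\lambda\big)^2\in\cC .
\]
So this space contains $(Q')^2$ and, by polarization, the product of the derivatives of any two of its elements. From $q^n$ and $q^3$ we get $q^{n+1}$. Thus it contains all real polynomials.

\emph{Conclusion.} Taking pointwise limits of polynomials and conjugating by $\Gamma(V)$, we find that $\exp(it\cos(\Phi(f)+\theta))\in\cK_0$ for all $f\in L^2$ and $t,\theta\in\R$. The real span of these cosines is the self--adjoint part of the $*$--algebra spanned by the Weyl operators. By the Lie product formula, $e^{iA}\in\cK_0$ for every $A$ in this real span. The Weyl operators act irreducibly on $\cF$. By Kaplansky's density theorem, every bounded self--adjoint operator is then the strong limit of a bounded net of such $A$, and the exponentials converge strongly. Every unitary is $e^{iA}$ for some bounded self--adjoint $A$, so it lies in $\cK_0$.
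\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{spread} and Remark \ref{enlarge}, we may assume that $\omega=M$. Then $\Gamma(V)\in\cK_0$ for every unitary $V$ of $L^2(M)$. For the Poisson interaction on $\R$ this is Lemma \ref{line}. In all other cases it is Lemma \ref{onebody}, whose hypothesis follows from Corollary \ref{potentials}(b) or (c). Lemmas \ref{all} and \ref{reduce} complete the proof.
\end{proof}

\section{Compactly supported controls}

\subsection{Discrete spectrum}

We now allow a bounded control region in $\R^d$ and leave the time free. The next theorem covers the operator $-\partial_x^2+|x|$ of \cite{DSR} with the attractive Poisson interaction. It also covers the Poisson interactions of both signs in a three dimensional trap.

\begin{theorem}\label{trap}
Let $M=\R^d$ and assume \eqref{standing}. Suppose that $\alpha(x)\to+\infty$ as $|x|\to\infty$, that $w$ is a strictly monotone function of $|x|$, and that its negative part lies in $L^2+L^\infty$. Then, for every nonempty open set $\omega$, the propagators $U_h(T)$ with $T>0$ and $h\in\Cc(\omega\times(0,T))$ are strongly dense in the unitary group of $\cF$.
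\end{theorem}

\begin{proof}
Replace every $\cK_T$ by the weak closure $\cK$ of $\bigcup_TZ\cR_T$. Properties \eqref{semi} still hold. So Remark \ref{enlarge} and Lemmas \ref{integrate}, \ref{beam}, \ref{onebody}, \ref{flow} and \ref{all} remain valid.

We use recurrence, as in \cite{BB}. On each sector $H$ has compact resolvent, so $\cF$ has a basis of eigenvectors of $H$. Hence $e^{-it_nH}\to1$ strongly along some sequence $t_n\to\infty$, and $e^{itH}\in\cK$ for all real $t$. By Lemma \ref{dyn}(c) and (d), $\cK$ is stable under adjoints. In particular $\cP=\cV$.

Translate so that $0\in\omega$. Take a nonzero, nonnegative, radial and nonincreasing $f\in\Cc(\omega)$, and put $\phi=m(f)\in\cV$. This function is smooth and radial, and its gradient has at most linear growth. Let $\bar y$ be the reflection of $y$ in $\{y_1=0\}$. For $r>0$, strict monotonicity gives
\[
\partial_1\phi(re_1)=\int_{y_1>0}\big[w(re_1-y)-w(re_1-\bar y)\big]\,\partial_1(f^2)(y)\,dy\ne0 .
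\]
So each trajectory of $\nabla\phi$ tends to $0$ in one direction of time, and Lemma \ref{flow} gives $E=L^2(\R^d)$. We may now take $\omega=\R^d$. Lemmas \ref{beam}, \ref{onebody} and \ref{all} show that $\cK$ contains every unitary. The factor $Z$ is removed as in Lemma \ref{reduce}, with $\cS$ the closure of $\bigcup_T\cR_T$ in the unitary group.
\end{proof}

\subsection{A single scalar control}

\begin{theorem}\label{single}
Let $M=\T^d$ with $d=2$ or $3$, let $\alpha\in L^\infty$, let $w$ be a Poisson interaction, and let $\omega$ be a nonempty open set. There is a dense $G_\delta$ set of $\psi\in L^2(\omega)$ with the following property: for every $T>0$, the propagators $U_{\eta\psi}(T)$ with real $\eta\in\Cc(0,T)$ are strongly dense in the unitary group of $\cF$.
\end{theorem}

\begin{proof}
Take $Y=\R\psi$ and let $Z$ be the group of scalars of modulus one. Call $\psi$ good if $\cR_{1/n}$ is strongly dense for every $n$. By Lemma \ref{reduce}, a good $\psi$ has the stated property. The unitary group has a countable base, and $U_{\eta\psi}(t)$ is continuous in $\psi$. So the good profiles form a $G_\delta$ set, and it remains to show that they are dense.

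Let $\psi_*\in\Cc(\omega)$ vanish on some ball contained in $\omega$; such functions are dense. Choose $y_0$ in that ball and put $y_j=y_0+re_j$ for $1\le j\le d$. For small $r$ these points lie in the ball, and the vectors $\nabla G(y_0-y_j)$ are independent, because near $0$ the function $G$ differs from the Euclidean kernel by a smooth function. Let $\zeta$ be smooth, radial, of unit $L^2$ norm, positive on the open unit ball and zero elsewhere. Given $\varepsilon>0$, put
\[
\psi=\psi_*+\sum_{j=0}^d\psi_j,\qquad\psi_j=\varepsilon\,\delta_j^{-d/2}\zeta\big((x-y_j)/\delta_j\big).
\]
For small $\delta_j$ the supports are disjoint, and $\|\psi-\psi_*\|^2=(d+1)\varepsilon^2$.

As $\delta_j\to0$, $|m(\psi_j)|$ tends to infinity uniformly on $\supp\psi_j$ and stays bounded on the other supports. By the mean value property, $m(\psi_j)-\kappa\varepsilon^2G(\cdot-y_j)$ is constant outside $\supp\psi_j$. Choosing $\delta_0,\dots,\delta_d$ successively small, we arrange that:
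\begin{itemize}
\item[(i)] the ranges of $|m(\psi)|$ on the supports of $\psi_*,\psi_0,\dots,\psi_d$ are pairwise disjoint, and only the first can contain $0$;
\item[(ii)] the map $(m(\psi_1),\dots,m(\psi_d))$ is injective on the ball $\bar B=\supp\psi_0$.
\end{itemize}

We show that $\psi$ is good by a saturation argument in the spirit of \cite{S}. Let $E_0=E\cap C^\infty$, which contains $i\psi$. If $g\in E_0$, apply \eqref{expand} to $\pm\lambda g$, remove the constant and divide by $\lambda^3$. This gives $\pm\Phi(m(g)g)\in\cC$. So the real cubic map $\mathcal N(g)=-i\,m(g)g$ preserves $E_0$, and so does its trilinear polarization.

The function $g(t)=e^{-itm(\psi)}i\psi$ solves $g'=\mathcal N(g)$. By induction, all its derivatives $(-i\,m(\psi))^ni\psi$ at $t=0$ lie in $E_0$. By Weierstrass's theorem, $b(m(\psi))\,i\psi\in E$ for every continuous $b$ with $b(-s)=\overline{b(s)}$. Now (i) gives $\mathbb C\psi_j\subset E_0$ for $0\le j\le d$.

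Let $g\in E_0$ be supported in $\bar B$, and let $j\ge1$. Since the supports are disjoint, the term of $\mathcal N(\psi_j+tg)$ that is linear in $t$ is $-i\,m(\psi_j)g$. This function therefore belongs to $E_0$. Hence $Q(m(\psi_1),\dots,m(\psi_d))\psi_0\in E$ for every complex polynomial $Q$. By (ii) and the Stone--Weierstrass theorem, $L^2(B)\subset E$.

Remark \ref{enlarge} and Theorem \ref{main}, applied to the control region $B$, show that $\cK_T$ contains every unitary for each $T>0$. So does $\cK_0$, and $\psi$ is good by Lemma \ref{reduce}.
\end{proof}

\section{Non controllability}

We close with two elementary obstructions. They show that the approximation and the interaction are both needed.

\begin{theorem}\label{nogo}
Assume \eqref{standing}, and allow any $T>0$ and any $h\in L^1(0,T,L^2(M))$.
\begin{itemize}
\item[(a)] There is a unit vector of $\cF$ that cannot be reached exactly from the vacuum.
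\item[(b)] If $w=0$, then $|\langle\Psi,U_h(T)\Omega\rangle|\le e^{-1/2}$ for every one--particle unit vector $\Psi$.
\end{itemize}
In particular, if $M=\R^d$, $\omega$ contains the complement of a ball, $w\in L^1\cap L^2$ and $T>0$, then \eqref{field} is universal in time $T$ if and only if $w\ne0$.
\end{theorem}

\begin{proof}
By Lemma \ref{dyn}(a), $U_h(T)\Omega$ lies in $D(e^N)$, a proper subspace of $\cF$. This proves (a).

If $w=0$, then $e^{-itH}=\Gamma(e^{-itL})$. These operators and the Weyl operators preserve the set of coherent states $e^{i\beta}W(u)\Omega$. The one--particle component of such a state has norm $\|u\|e^{-\|u\|^2/2}\le e^{-1/2}$. So (b) follows from Lemma \ref{dyn}(d). The last assertion combines (b) with Theorem \ref{main}.
\end{proof}

\end{document}
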